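# ON NORMAL ASYMPTOTIC BEHAVIOR OF OPTIMAL SOLUTIONS OF LARGE STOCHASTIC PROGRAMS: A LINDEBERG-TYPE CRITERION IN THE WELL-CONDITIONED PARAMETRIC CASE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Without strict complementarity, an optimal solution computed from estimated parameters is asymptotically a mixture of conditioned normal laws. This paper determines when the mixture becomes normal again as the program grows. The programs are smooth and strongly convex, their linear constraints are uniformly linearly independent, and the estimation error is approximately normal and perturbs the constraints in a nondegenerate way. The growth of the dimensions is unrestricted for quadratic objectives with normal estimates, and limited otherwise.

Under these assumptions, a linear function of the optimal solution is asymptotically normal, jointly with the linear functions of the estimate, if and only if every constraint has a small influence relative to its complementarity margin. This condition is computed from the solved program. The proof rests on a dimension-free logarithmic Sobolev inequality for the active set of a normally perturbed quadratic program.

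## 1. INTRODUCTION

Consider a stochastic program whose probability distribution is specified up to a parameter $y\in R^q$:

$$\text{minimize } g(x,y)=E_y\{g_0(x,\xi)\}\quad\text{on } S=\{x\in R^n: Ax\le b\}.\tag{1}$$

Here $A$ is an $(m,n)$ matrix. The true parameter $\eta$ is replaced by an estimate $y^\nu$ based on $\nu$ observations, and the optimal solution $x(y^\nu)$ is used in place of $x(\eta)$. For a fixed program the error is described by the following result.

**Assertion 1** (Dupačová 1988). Let $S$ have interior points, let $\nabla^2_{xx}g$ and $\nabla^2_{xy}g$ be continuous near $[x(\eta),\eta]$ with $\nabla^2_{xx}g$ positive definite, and let $y^\nu$ be asymptotically normal. Then $\sqrt\nu(x(y^\nu)-x(\eta))$ behaves asymptotically as the solution of a quadratic program with a normal perturbation of its linear term. Its limit law is normal under strict complementarity. In general it is a mixture of normal laws conditioned on polyhedral sets.

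King and Rockafellar (1993) and Shapiro (1993) extended this theory far beyond the parametric case. Recent normality theorems, such as that of Davis, Drusvyatskiy and Jiang (2024), still concern a fixed dimension and use a form of strict complementarity.

Dupačová pointed out that strict complementarity refers to the unknown true program and is therefore difficult to check. For large programs it is also far from necessary. Take

$$g(x,y)=\tfrac12|x|^2-y^Tx,\qquad S=\{x\le0\},\qquad \eta=0,\qquad \sqrt\nu\,y^\nu=Z\sim N(0,I).$$

All constraints are weakly active and the mixture has $2^n$ terms. Nevertheless, the normalized sum of the coordinates $\sqrt\nu\,x_i(y^\nu)=\min(Z_i,0)$ is nearly normal for large $n$. This example relies on independence, which a general Hessian destroys: each coordinate then depends on the status of every constraint.

We shall find the condition that replaces strict complementarity. All data of (1), including $n,m,q$ and $\eta$, may depend on $\nu$. A constant $K$ stays fixed. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

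**A1 – Smoothness and strong convexity.** Everywhere $K^{-1}I\le\nabla^2_{xx}g\le KI$ and $\|\nabla^2_{xy}g\|\le K$. Both matrices are Lipschitz in $(x,y)$ with a constant $\ell_\nu$ such that $\ell_\nu q/\sqrt\nu\to0$.

**A2 – Uniform linear independence.** $K^{-1}I\le AA^T\le KI$.

**A3 – Approximate normality of the estimate.** On a suitable probability space, $|\sqrt\nu(y^\nu-\eta)-\Sigma^{1/2}Z|\to0$ in probability, where $Z\sim N(0,I_q)$ and $K^{-1}I\le\Sigma\le KI$.

**A4 – Nondegenerate perturbation.** With $C=\nabla^2_{xx}g(x(\eta),\eta)$ and $B=\nabla^2_{xy}g(x(\eta),\eta)$,
$$AC^{-1}B\Sigma B^TC^{-1}A^T\ge K^{-1}I .$$

For a quadratic $g$ and a normal $y^\nu$, these assumptions impose no relation between the dimensions and $\nu$. For sample means of vectors with uniformly bounded components, the approximation in A3 holds if $q\log\nu/\sqrt\nu\to0$ (Zhai 2018). Given A1–A3, assumption A4 holds with a larger $K$ whenever $BB^T$ is bounded below, for instance when all linear cost coefficients are estimated.

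Suppose that we are interested in $c^Tx$, where $c=c_\nu$ is bounded. Having solved (1) for $y^\nu$, we know the multipliers $\hat\lambda$, the slacks $\hat s=b-Ax(y^\nu)$ and the Hessian $\hat C=\nabla^2_{xx}g(x(y^\nu),y^\nu)$. Let $\hat D$ be the diagonal matrix of the indicators $1\{\hat\lambda_i>0\}$. Define the *influences* $\hat\mu_i$ of the constraints by the linear system

$$(I-\hat D+A\hat C^{-1}A^T\hat D)\,\hat\mu=-A\hat C^{-1}c .\tag{2}$$

With the active set held fixed, $|\hat\mu_i|$ is the sensitivity of $c^Tx$ to $b_i$ if constraint $i$ is active. Otherwise it is the sensitivity to a price charged on $(Ax)_i$. Put

$$\hat L_\nu=\max_{i\le m}\ \frac{|\hat\mu_i|}{1+\sqrt\nu\,(\hat\lambda_i+\hat s_i)} .\tag{3}$$

Our main result is Theorem 3. Under A1–A4, *the quantity $\sqrt\nu\,c^Tx(y^\nu)$ is, after centering, asymptotically normal jointly with the linear functions of $\sqrt\nu\,y^\nu$ if and only if $\hat L_\nu\to0$ in probability.* It even suffices that $\hat L_\nu$ tend to zero on events whose probabilities stay away from zero. Strict complementarity makes all denominators in (3) large, whereas Lindeberg's condition in the example makes all numerators small.

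Two results on normally perturbed quadratic programs lead to this criterion. Theorem 1 shows that, in the sense of a logarithmic Sobolev inequality, the constraints become active as if they were independent, up to a factor that depends only on condition numbers. Theorem 2 is a Berry–Esseen bound in total variation.

The closest central limit theorems in growing dimension concern other quantities. Goldstein, Nourdin and Peccati (2017) treat the squared length of a projection on a cone and the conic intrinsic volumes. Han, Sen and Shen (2022) treat likelihood ratio statistics under convex constraints. Squared lengths and likelihood ratio statistics are formed from optimal values and have Lipschitz gradients, while the gradient of $c^Tx(y)$ can jump whenever the active set changes. Louart (2026) treats linear functions of M-estimators with a quadratic penalty. Bellec and Zhang (2021) bound the variance of the size of the active set of the Lasso. For the normal vector itself, Zou and Vershynin (2026), following Barber and Kolar (2018), prove a bounded differences inequality that depends only on the condition number. Their setting is the case $\Theta=0$ of equation (8) below.

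We shall use two standard tools. We write $\operatorname{Ent}\Phi=E\Phi\log\Phi-E\Phi\log E\Phi$.

**Assertion 2** (Gross 1975; see Boucheron, Lugosi and Massart 2013). For a standard normal vector $Z$ and a bounded, positive, locally Lipschitz function $\Phi$,

$$\operatorname{Ent}\Phi(Z)\le\tfrac12E\{|\nabla\Phi(Z)|^2/\Phi(Z)\}.\tag{4}$$

An $a$-Lipschitz function $f$ of $Z$ satisfies $\operatorname{Var}f\le a^2$ and $Ee^{t(f-Ef)}\le e^{a^2t^2/2}$.

**Assertion 3** (Chatterjee 2009; Nourdin and Peccati 2009). Let $f$ be a Lipschitz function of $Z$ with variance $\sigma^2>0$. Let $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$, where $Z'$ is an independent copy of $Z$, and put $T=\int_0^1\nabla f(Z)^T\nabla f(Z_\rho)\,d\rho$. Then $ET=\sigma^2$ and

$$d_{TV}\big(f,N(Ef,\sigma^2)\big)\le2\sigma^{-2}E|T-ET| .\tag{5}$$

No density of $f$ is needed in (5), since total variation can be computed with continuous test functions.

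## 2. THE LINEARIZED OPTIMALITY CONDITIONS

Put
$$M=AC^{-1}A^T,\quad \Theta=I-M,\quad G=-AC^{-1}B\Sigma^{1/2},\quad \Gamma=GG^T,\quad \beta=-AC^{-1}c .$$
Multiplying $(A,b)$ and $c$ by fixed positive numbers changes $\hat L_\nu$ only by a factor bounded above and below. We may therefore assume that, for a fixed $\kappa\ge1$,

$$\|\Theta\|\le1-1/\kappa,\qquad \kappa^{-1}I\le\Gamma\le I,\qquad|\beta|\le1 .\tag{6}$$

The sign $\lesssim$ denotes an inequality up to a factor depending only on $\kappa$.

Let $\lambda^0,s^0$ be the multipliers and slacks of the true program. By A1, $x(\cdot)$ is $K^2$-Lipschitz. The remainder in the first order expansion of $\nabla_xg(x(y^\nu),y^\nu)$ is thus $O_P(\ell_\nu q/\nu)$. Subtracting the two stationarity conditions gives

$$\sqrt\nu\,(x(y^\nu)-x(\eta))=-C^{-1}\big[A^T\sqrt\nu(\hat\lambda-\lambda^0)+B\Sigma^{1/2}Z\big]+o_P(1),\tag{7}$$

where $o_P(1)$ refers to the Euclidean norm.

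We pass to the normal map variable (Robinson 1992) $\hat z=\sqrt\nu(\hat\lambda-\hat s)$. Its positive part is $\hat z_+=\sqrt\nu\hat\lambda$, and $|\hat z_i|=\sqrt\nu(\hat\lambda_i+\hat s_i)$. Multiplying (7) by $A$, we obtain
$$\hat z=r+\Theta\hat z_++o_P(1),\qquad r=r^0+GZ,\qquad r^0=\sqrt\nu(M\lambda^0-s^0).$$

It costs nothing to study the more general equation

$$z=r+\Theta\varphi(z),\qquad\varphi(z)=(\varphi_1(z_1),\dots,\varphi_m(z_m)),\tag{8}$$

where $\Theta$ is symmetric, $\|\Theta\|\le1-1/\kappa$, and each $\varphi_i$ is nondecreasing and 1-Lipschitz. If $\varphi_i$ is the proximal map of a closed proper convex function $\psi_i$, then $\lambda=\varphi(z)$ minimizes
$$\tfrac12\lambda^T(I-\Theta)\lambda-r^T\lambda+\sum_i\psi_i(\lambda_i).$$
Box constraints and $\ell_1$ penalties are thus included.

The right side of (8) is a contraction. Hence the solution $z=z(r)$ is unique and $\kappa$-Lipschitz in $r$. For $\varphi(z)=z_+$ we conclude that $|\hat z-z|=o_P(1)$ and that, for bounded $a=a_\nu$,

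$$\sqrt\nu\,[c^Tx(y^\nu)+a^Ty^\nu]=\text{const}+\alpha^TZ+\beta^Tz_++o_P(1),\tag{9}$$

with $\alpha=\Sigma^{1/2}(a-B^TC^{-1}c)$. As $a$ runs through all bounded sequences, so does $\alpha$.

We shall need some algebra. For $p\in[0,1]^m$ write $D=\operatorname{diag}(p)$, with the same convention for $p'$, $\tilde p$ and so on. Put
$$H(p)=(I-\Theta D)^{-1},\qquad R(p)=H(p)\Theta,\qquad d(p)=\det(I-\Theta D).$$
The Neumann series shows that $R(p)$ and $DH(p)$ are symmetric, $\|H(p)\|\le\kappa$ and $\|R(p)\|\le\kappa-1$. The function $d$ is positive and affine in each $p_j$. Direct multiplication gives

$$H(p')-H(p)=R(p')(D'-D)H(p),\tag{10}$$

$$D'H(p')-DH(p)=H(p')^T(D'-D)H(p).\tag{11}$$

If $p$ and $p'$ differ only in coordinate $j$, the formula for a rank one update yields

$$d(p')/d(p)=1-(p_j'-p_j)R_{jj}(p)\in[1/\kappa,\kappa].\tag{12}$$

The lower bound follows from the upper one by exchanging $p$ and $p'$. The $j$-th row of (10), with $p$ and $p'$ exchanged, now shows that

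$$\text{the $j$-th row of } d(p)H(p)\text{ does not depend on }p_j .\tag{13}$$

By symmetry of $R$, neither does $d(p)R_{ij}(p)$, for any $i$.

Let $\mu(p)=H(p)\beta$. Then $|\mu(p)|\le\kappa$, and (10) gives

$$|\mu(p')-\mu(p)|\le\kappa\,|(D'-D)\mu(p)| .\tag{14}$$

From now on $p=p(z)$ has the components $p_i(z_i)=\varphi_i'(z_i)$, set equal to 0 where the derivative does not exist, and $\mu=\mu(p(z))$. For $\varphi(z)=z_+$, the vector $p$ indicates the active set and $\mu$ is the analogue of (2).

Finally, let $z^w=z(r+we_i)$ with $w>0$. By (8), $|z^w-z-we_i|\le|z^w-z|$. Squaring gives

$$z_i(r+we_i)\ge z_i(r)+w/2 .\tag{15}$$

## 3. AN ENTROPY INEQUALITY FOR THE PERTURBED QUADRATIC PROGRAM

In this section $r\sim N(r^0,\Gamma)$ with any nonsingular $\Gamma$. Its smallest eigenvalue is $\gamma$ and its condition number is $\chi=\|\Gamma\|/\gamma$.

Let $F$ be a bounded Borel function on $R^m$. We call bounded Borel functions $\delta_1,\dots,\delta_m$ *oscillation bounds* for $F$ if $\delta_j$ does not depend on $z_j$ and
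$$|F(z)-F(z')|\le\delta_j(z)\quad\text{whenever $z,z'$ differ only in coordinate } j .$$
Our aim is to bound $\operatorname{Ent}F(z)^2$ by $\sum_jE\delta_j^2$. Replacing $F$ by $|F|$, we assume $F\ge0$. Put

$$V_i=\delta_i^2+\sum_jR_{ij}(p)^2\delta_j^2,\qquad\text{so that}\quad\sum_iV_i\le\kappa^2\sum_j\delta_j^2 .\tag{16}$$

We first treat product measures weighted by the determinant $d$. We then write the law of $z$ as a mixture of such measures.

**Step 1: The effect of fixing one coordinate.** Let $\pi=\pi_1\otimes\dots\otimes\pi_m$ be a product probability measure and let $\bar p_j=\int p_j\,d\pi_j$. Since $d$ is affine in each coordinate,

$$P_\pi(dz)=\frac{d(p(z))}{d(\bar p)}\,\pi(dz)\tag{17}$$

is a probability measure. Conditioning it on $z_i=a$ replaces $\pi_i$ by the unit mass at $a$. Denote the resulting expectation by $E^a$ and the resulting vector $\bar p$ by $\bar p^a$. Put
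$$h(a)=(E^aF^2)^{1/2},\qquad\bar h=(E_\pi F^2)^{1/2}.$$
We claim that

$$|h(a)-\bar h|^2\le2\kappa^4E^aV_i .\tag{18}$$

Let $t=\bar p_i-p_i(a)$. By (12), the law of $(z_j)_{j\ne i}$ under $P_\pi$ has, with respect to its conditional law given $z_i=a$, the density

$$\frac{1-tR_{ii}(p)}{1-tR_{ii}(\bar p^a)}\le\kappa^2,\tag{19}$$

where $p$ is evaluated with $z_i=a$. Let $F^a$ be the function $F$ with $z_i$ set to $a$, and let $h_1=(E_\pi(F^a)^2)^{1/2}$. Since $|F-F^a|\le\delta_i$, we have

$$|\bar h-h_1|\le(E_\pi\delta_i^2)^{1/2}\le\kappa(E^a\delta_i^2)^{1/2}.\tag{20}$$

By (19) and (12),
$$|h_1^2-h(a)^2|\le\kappa\,\big|E^a\{F^2[R_{ii}(p)-R_{ii}(\bar p^a)]\}\big| ,$$
and by (10),
$$R_{ii}(p)-R_{ii}(\bar p^a)=\sum_{j\ne i}R_{ij}(p)(p_j-\bar p_j)R_{ji}(\bar p^a).$$

In the $j$-th term we integrate first with respect to $\pi_j$. The factor $d(p)R_{ij}(p)$ is constant in this integration, by (13). If $F',p_j'$ denote the values at an independent copy of $z_j$, then
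$$\Big|\int F^2(p_j-\bar p_j)\,d\pi_j\Big|=\tfrac12\Big|\iint(F^2-F'^2)(p_j-p_j')\,d\pi_j\,d\pi_j\Big|\le\delta_j\int F\,d\pi_j .$$
Therefore
$$|E^a\{F^2R_{ij}(p)(p_j-\bar p_j)\}|\le E^a\{F\,|R_{ij}(p)|\,\delta_j\}.$$
We sum over $j$, use $\sum_jR_{ji}(\bar p^a)^2\le\kappa^2$, and apply the Cauchy–Schwarz inequality twice:
$$|h_1^2-h(a)^2|\le\kappa^2h(a)\Big(E^a\sum_jR_{ij}(p)^2\delta_j^2\Big)^{1/2}.$$
Hence $|h_1-h(a)|\le\kappa^2(E^a\sum_jR_{ij}^2\delta_j^2)^{1/2}$. Together with (20), this proves (18).

**Step 2: Two consequences.** The measure $\pi_i$ in Step 1 may itself be the unit mass at a point $a'$. Thus
$$|h(a)-h(a')|^2\le2\kappa^4E^aV_i\quad\text{for all }a,a'.$$
Let $a,a'$ be independent, each with the law of $z_i$ under $P_\pi$. If $\bar h>0$, the inequality $\log t\le t-1$ and symmetry give
$$\operatorname{Ent}h(a)^2\le\frac{\operatorname{Var}h(a)^2}{\bar h^2}\le\frac{2E\{(h(a)-h(a'))^2h(a')^2\}}{\bar h^2}\le4\kappa^4E_\pi V_i .$$
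For $\bar h=0$ the resulting bound is trivial.

Conditioning on $z_1,\dots,z_{i-1}$ preserves the form (17). We may thus apply this bound to each term of the chain rule
$$\operatorname{Ent}_\pi F^2=\sum_iE_\pi\operatorname{Ent}\big(E_\pi\{F^2|z_1,\dots,z_i\}\,\big|\,z_1,\dots,z_{i-1}\big),$$
which gives

$$\operatorname{Ent}_\pi F^2\le4\kappa^4\sum_iE_\pi V_i .\tag{21}$$

Next, let $v(z_i)$ be a square integrable vector function of $z_i$ alone. Then
$$\operatorname{Cov}_\pi(F^2,v)=E_\pi\{v\,(h(z_i)-\bar h)(h(z_i)+\bar h)\},$$
and (18) implies

$$|\operatorname{Cov}_\pi(F^2,v)|^2\le8\kappa^4\,E_\pi F^2\cdot E_\pi\{|v|^2V_i\}.\tag{22}$$

**Step 3: The law of $z$ as a mixture.** The map $z\mapsto r=z-\Theta\varphi(z)$ is bi-Lipschitz, with Jacobian determinant $d(p(z))$ almost everywhere. Put $\omega=(z,\varphi(z))\in R^{2m}$ and $W=(I,-\Theta)$, so that $r=W\omega$ and $\|W\|^2\le2$. The density of $z$ is proportional to
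$$d(p(z))\exp\{-\tfrac12(W\omega-r^0)^T\Gamma^{-1}(W\omega-r^0)\}.$$
For the Lasso, a formula of this kind appears in Zhou (2014).

We remove the interaction in the exponent by an auxiliary normal vector, as Bauerschmidt and Bodineau (2019) do for spin systems. Let
$$\Lambda=\frac4\gamma I-W^T\Gamma^{-1}W,\qquad\text{so that}\quad\frac2\gamma I\le\Lambda\le\frac4\gamma I .$$
Let $\zeta\sim N(0,\Lambda^{-1})$ be independent of $z$, and put $O=\omega+\zeta$. Given $O=o$, the density of $z$ is proportional to
$$d(p(z))\exp\Big\{-\frac2\gamma|\omega|^2+\omega^T(W^T\Gamma^{-1}r^0+\Lambda o)\Big\}.$$
The exponential is a product of integrable functions of the single coordinates $z_i$. Each conditional law therefore has the form (17).

Let $\Phi(o)=E\{F^2|O=o\}$. This function is smooth, and it is positive unless $F=0$ almost everywhere. Differentiation gives
$$\nabla\Phi(o)=\Lambda\operatorname{Cov}(F^2,\omega\,|\,o)=-\Lambda\operatorname{Cov}(F^2,\zeta\,|\,o).$$
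For given $o$, the pair $\zeta^{(i)}=(\zeta_i,\zeta_{m+i})$ is a function of $z_i$ alone, so (22) applies to it. Unconditionally, $\zeta^{(i)}$ is independent of $V_i$, and $E|\zeta^{(i)}|^2\le\gamma$. Consequently
$$E\frac{|\nabla\Phi(O)|^2}{\Phi(O)}\le\frac{16}{\gamma^2}\,8\kappa^4\sum_iE\{|\zeta^{(i)}|^2V_i\}\le\frac{128\kappa^4}{\gamma}\sum_iEV_i .$$

The vector $O$ is the image of a standard normal vector under a map whose squared Lipschitz constant is at most $2\kappa^2\|\Gamma\|+\gamma/2\le\frac52\kappa^2\|\Gamma\|$. By (4),
$$\operatorname{Ent}\Phi(O)\le160\,\kappa^6\chi\sum_iEV_i .$$

We insert this bound and (21) into
$$\operatorname{Ent}F^2=E\operatorname{Ent}(F^2|O)+\operatorname{Ent}\Phi(O)$$
and use (16). Applying the result to $1+\varepsilon F$ and letting $\varepsilon\to0$ gives a bound on the variance as well. We have proved

**THEOREM 1** *Let $z$ solve (8), where $\Theta$ is symmetric with $\|\Theta\|\le1-1/\kappa$, the $\varphi_i$ are nondecreasing and 1-Lipschitz, and $r$ is normal with an arbitrary mean and a covariance matrix of condition number $\chi$. Then for every bounded Borel function $F$ with oscillation bounds $\delta_j$,*

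$$\operatorname{Ent}F(z)^2\le164\,\kappa^8\chi\sum_jE\delta_j(z)^2,\qquad\operatorname{Var}F(z)\le82\,\kappa^8\chi\sum_jE\delta_j(z)^2 .$$

No continuity of $F$ is required. For example, the covariance matrix of the indicators of the active constraints has norm at most $82\kappa^8\chi$, whatever their number.

## 4. THE DISTANCE FROM THE NORMAL DISTRIBUTION

Let $r=r^0+GZ$, assume (6), and consider
$$f=\alpha^TZ+\beta^T\varphi(z),\qquad|\alpha|\le1 .$$
This is a Lipschitz function of $Z$. Since $z$ has a density, almost surely each $\varphi_i$ is differentiable at $z_i$, and then
$$\nabla f=u(p):=\alpha+G^TD\mu(p),\qquad|u(p)|\le1+\kappa .$$

Constraints whose status is almost certain should be treated differently from the others. Choose a set $U\subset\{1,\dots,m\}$ and numbers $p_i^*\in[0,1]$ for $i\notin U$. Put

$$\Delta^2=E\max_{i\in U}\mu_i^2+E\sum_{i\notin U}(p_i-p_i^*)^2\mu_i^2 ,\tag{23}$$

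where a maximum over the empty set is zero. Let $\tilde p_i=p_i$ for $i\in U$ and $\tilde p_i=p^*_i$ otherwise, and let $\tilde\mu=\mu(\tilde p)$. By (11) and (14),

$$E|u(p)-u(\tilde p)|^2\lesssim\Delta^2,\qquad E\max_{i\in U}\tilde\mu_i^2\lesssim\Delta^2 .\tag{24}$$

For $0\le\rho<1$, let $z^\rho$ solve (8) with $Z_\rho$ in place of $Z$. The pair $(z,z^\rho)$ solves an equation of the form (8) in $R^{2m}$ with the matrix $\operatorname{diag}(\Theta,\Theta)$. The covariance matrix of its normal input has condition number at most $2\kappa/(1-\rho)$. We apply Theorem 1 to
$$F_\rho=u(\tilde p(z))^Tu(\tilde p(z^\rho)).$$

Let $j\in U$, let $p',p''$ agree with $\tilde p$ outside coordinate $j$, and let $v\in R^q$. By (11), (12) and (13),
$$|v^T(u(p'')-u(p'))|\le|(H(p'')Gv)_j|\,|\mu_j(p')|\le\kappa^2|(H(\tilde p)Gv)_j|\,|\tilde\mu_j| .$$
Take $v=u(\tilde p(z^\rho))$, and let $\delta_j$ be the maximum of the left side over $p_j',p_j''\in[0,1]$. For $j\notin U$ let $\delta_j=0$. These are oscillation bounds for $F_\rho$ in the coordinates of $z$, and
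$$\sum_j\delta_j^2\lesssim\max_{j\in U}\tilde\mu_j^2 .$$
The coordinates of $z^\rho$ are treated in the same way. Theorem 1 and (24) give
$$\operatorname{Var}F_\rho\lesssim\Delta^2/(1-\rho).$$

By (24), we also have $E|\nabla f(Z)^T\nabla f(Z_\rho)-F_\rho|\lesssim\Delta$. The variable $T$ of Assertion 3 therefore satisfies
$$E|T-ET|\lesssim\Delta+\Delta\int_0^1(1-\rho)^{-1/2}d\rho=3\Delta .$$
From (5) we obtain

**THEOREM 2** *Let $z$ solve (8) with $r=r^0+GZ$, and let (6) hold. Let $f=\alpha^TZ+\beta^T\varphi(z)$, with $|\alpha|\le1$, have variance $\sigma^2>0$. Then for every choice of $U$ and $p^*$,*

$$d_{TV}\big(f,N(Ef,\sigma^2)\big)\lesssim\Delta/\sigma^2 .$$

*In particular, the distance is $\lesssim\sigma^{-2}(E\max_i\mu_i^2)^{1/2}$, for all $m$, $q$ and $r^0$.*

The order in $\Delta$ cannot be improved. For $f=m^{-1/2}\sum_i(Z_i)_+$ and $U=\{1,\dots,m\}$ we have $\Delta=m^{-1/2}$. The summands are nonlattice and have a nonzero third cumulant, so by the Edgeworth expansion the distance is at least of this order.

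## 5. THE CRITERION OF ASYMPTOTIC NORMALITY

We call a sequence of random variables *asymptotically normal* if, after suitable constants are subtracted, its Lévy distance from $N(0,\sigma_\nu^2)$ tends to zero for some bounded $\sigma_\nu\ge0$. For uniformly Lipschitz functions of $Z$, Assertion 2 shows that one can use their own means and variances.

Consider a sequence of equations (8) with $\varphi(z)=z_+$ and $r=r^0+GZ$, satisfying (6). Put
$$L=\max_i\frac{|\mu_i|}{1+|z_i|},\qquad U(t)=\{i:|Ez_i|\le t\}.$$
We shall show that the following properties are equivalent.

- **(I)** $\alpha^TZ+\beta^Tz_+$ is asymptotically normal for every bounded sequence $\alpha$.
- **(II)** $\max_{i\in U(t)}|E\mu_i|\to0$ for every fixed $t$.
- **(III)** $E\max_{i\in U(t_\nu)}\mu_i^2\to0$ for some $t_\nu\to\infty$.
- **(IV)** $L\to0$ in probability.
- **(V)** $\liminf P\{L\le\varepsilon_\nu\}>0$ for some positive $\varepsilon_\nu\to0$.

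**Preliminaries.** By Assertion 2, $\operatorname{Var}z_i\le\kappa^2$. Given the other components, $r_i$ is normal with variance at least $1/\kappa$. Hence (15) implies

$$P\{|z_i|\le\varepsilon\}\lesssim\varepsilon .\tag{25}$$

For a map $X:\{0,1\}^m\to R^m$, let $\partial_jX$ be its value with $p_j=1$ minus its value with $p_j=0$. Call a sequence of such maps *tame* if $|X|^2+\sum_j|\partial_jX|^2$ is bounded uniformly in $p$ and $\nu$. By (14), $\mu$ is tame.

For a tame $X$, Theorem 1 shows that $\sum_i\operatorname{Ent}X_i^2$ is bounded. Let $\Omega_i$ be any events with $P(\Omega_i)\le\varepsilon<1$. We apply the entropy inequality
$$E\{X_i^2\psi\}\le\operatorname{Ent}X_i^2+EX_i^2\,\log Ee^{\psi}$$
to $\psi=1_{\Omega_i}\log(1/\varepsilon)$, for which $Ee^\psi\le2$. Summing over $i$ gives

$$\sum_iE\{X_i^21_{\Omega_i}\}\le\frac{\text{const}}{\log(1/\varepsilon)} .\tag{26}$$

Taking $\Omega_i=\{X_i^2>\varepsilon\}$ and using Markov's inequality, we see that for tame $X$

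$$\max_iEX_i^2\to0\quad\text{implies}\quad E\max_iX_i^2\to0 .\tag{27}$$

Now let $t_\nu\to\infty$ be arbitrary. Take $U=U(t_\nu)$ and $p_i^*=1\{Ez_i>0\}$, and define $\tilde p$, $\tilde\mu$ as in Section 4. Put
$$Y=\Big(\sum_i\mu_i^2\,1\{|z_i-Ez_i|>t_\nu/2\}\Big)^{1/2}.$$
Chebyshev's inequality and (26) give $EY^2\to0$. If $|z_i-Ez_i|\le t_\nu/2$, then $|z_i|\le2t_\nu$ for $i\in U$, whereas $|z_i|\ge t_\nu/2$ and $p_i=p_i^*$ for $i\notin U$. Hence

$$|(\tilde D-D)\mu|\le Y,\qquad|\tilde\mu-\mu|\le\kappa Y,\tag{28}$$

$$L\le\max_U|\mu_i|+Y+2\kappa/t_\nu,\qquad\max_U|\mu_i|\le(1+2t_\nu)L+Y .\tag{29}$$

**(III) implies (I), (IV) and (V).** By (28), the quantity $\Delta$ in (23) tends to zero. Theorem 2, applied after a fixed rescaling of $f$, gives (I) along subsequences on which the variance stays away from zero. When the variance tends to zero, (I) is trivial. Property (IV) follows from (29), and it clearly implies (V).

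**(I) implies (II).** Let $f_0=\beta^Tz_+-E\beta^Tz_+$, and let $h,v$ be bounded sequences in $R^q$. Denote by $E_h$ the expectation under $Z\sim N(h,I)$. Integration by parts gives
$$v^TE_h\nabla f_0=E\{f_0\,(v^TZ-v^Th)\,e^{h^TZ-|h|^2/2}\}.$$

The triple $(f_0,v^TZ,h^TZ)$ is centered and has uniformly subgaussian tails. By (I) and the Cramér–Wold device, every subsequential limit $(N_0,N_1,N_2)$ is jointly normal. Along such a subsequence the right side tends to
$$E\{N_0(N_1-EN_1N_2)e^{N_2-EN_2^2/2}\}=EN_0N_1 ,$$
which is also the limit of $v^TE\nabla f_0$. Since $v$ is arbitrary, $|E_h\nabla f_0-E\nabla f_0|\to0$.

We have $\nabla f_0=G^TD\mu$, $GG^T\ge\kappa^{-1}I$ and $\mu=\beta+\Theta D\mu$. It follows that

$$|E_hD\mu-ED\mu|\to0,\qquad|E_h\mu-E\mu|\to0 .\tag{30}$$

Fix $t$ and $w>2t$, and let $i=i_\nu\in U(t)$. The vector $h=wG^T\Gamma^{-1}e_i$ is bounded and shifts $r$ by $we_i$. By (15) and Chebyshev's inequality, both $E_h(1-p_i)$ and $E_{-h}\,p_i$ are at most $\kappa^2/(w/2-t)^2$. By (30),
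$$E\mu_i=E_h\{(1-p_i)\mu_i\}+E_{-h}\{p_i\mu_i\}+o(1).$$
Thus $\limsup|E\mu_i|\le2\kappa^3/(w/2-t)^2$. Letting $w\to\infty$ proves (II).

**(II) implies (III).** Choose $t_\nu\to\infty$ so slowly that $\max_U|E\mu_i|\to0$. By (28), the same holds for $\tilde\mu$. Consider the operator
$$\mathcal TX=\Theta\tilde DX-E\{\Theta\tilde DX\}$$
on vector functions of $(p_j)_{j\in U}$. Its norm in $L^2$ is at most $1-1/\kappa$. The identity $\tilde\mu=\beta+\Theta\tilde D\tilde\mu$ gives $\tilde\mu=E\tilde\mu+\mathcal T\tilde\mu$. Therefore
$$\tilde\mu=\sum_{k\ge0}X^k,\qquad X^0=E\tilde\mu,\qquad X^{k+1}=\mathcal TX^k,$$
and the series converges in $L^2$ uniformly in $\nu$. In view of (28), it suffices to prove that $E\max_U(X_i^k)^2\to0$ for each fixed $k$.

Let $J^k$ be the matrix with the columns $\partial_jX^k$, $j\in U$. Let $p^j$ denote $p$ with its $j$-th coordinate reversed. We have
$$\partial_j(\tilde DX)=\tilde D\,\partial_jX+X_j(p^j)e_j,\qquad|X_j(p^j)|\le|X_j(p)|+|\partial_jX_j| .$$
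For the operator norm and the Frobenius norm this yields

$$\|J^{k+1}\|\le2\|J^k\|+\max_U|X_i^k|,\qquad\|J^{k+1}\|_F\le2\|J^k\|_F+|X^k| .\tag{31}$$

Moreover, $J^0=0$ and $\sup|X^{k+1}|\le2\sup|X^k|$. Hence $X^k$ is tame for each fixed $k$.

We show by induction that both $E\|J^k\|^2$ and $E\max_U(X^k_i)^2$ tend to zero. This is true for $k=0$. If it is true for $k$, then $E\|J^{k+1}\|^2\to0$ by (31). Since $X^{k+1}$ is centered, Theorem 1 gives
$$\max_iE(X_i^{k+1})^2\lesssim\max_iE\sum_j(\partial_jX_i^{k+1})^2\le E\|J^{k+1}\|^2\to0 .$$
Now (27) completes the induction.

**(V) implies (III).** Take $t_\nu=\varepsilon_\nu^{-1/2}$ and put $Q=\sum_{i\in U}\tilde\mu_i^4$. Since $Q\le\kappa^2\max_U\tilde\mu_i^2$, relations (28) and (29) provide positive $\varepsilon'_\nu\to0$ such that

$$\liminf P\{Q\le\varepsilon_\nu'\}>0 .\tag{32}$$

We shall show that $\log Q$ has bounded variance. Let $j\in U$. By (10), (12) and (13), reversing $p_j$ adds to $\tilde\mu$ a vector $\theta_jR(\tilde p)e_j$ with
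$$|\theta_j|\le\kappa|\tilde\mu_j|\le\kappa Q^{1/4}.$$
Let $v_i=\tilde\mu_i^3$ for $i\in U$ and $v_i=0$ otherwise, so that $|v|\le Q^{3/4}$. Expanding the fourth powers, we get
$$|Q(p^j)-Q(p)|\lesssim Q^{1/4}|(R(\tilde p)v)_j|+Q^{1/2}\tilde\mu_j^2 .$$
Consequently
$$\sum_{j\in U}(Q(p^j)-Q(p))^2\lesssim Q(p)^2 .$$

In particular, $Q(p^j)\lesssim Q(p)\lesssim Q(p^j)$. So either $Q$ vanishes identically, and there is nothing to prove for this $\nu$, or $Q$ is everywhere positive and $\sum_j(\partial_j\log Q)^2\lesssim1$. In the second case Theorem 1 gives $\operatorname{Var}\log Q\lesssim1$.

By Chebyshev's inequality, (32) now forces $E\log Q\to-\infty$, and hence $Q\to0$ in probability. Thus $\max_U|\tilde\mu_i|\to0$ in probability. Since this variable is bounded, (28) gives (III). The five properties are therefore equivalent.

**Return to program (1).** It remains to compare $\hat L_\nu$ with $L$. By A1 and A3, $\|\hat C-C\|=o_P(1)$. Hence (2) gives $|\hat\mu-\mu(\hat p)|=o_P(1)$, where $\hat p_i=1\{\hat z_i>0\}$.

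On the event $|\hat z-z|\le\varepsilon$, the vectors $\hat p$ and $p$ differ only where $|z_i|\le\varepsilon$. On this event, by (14),
$$|\mu(\hat p)-\mu|^2\le\kappa^2\sum_i\mu_i^2\,1\{|z_i|\le\varepsilon\}.$$
By (25) and (26), the expectation of the right side tends to zero with $\varepsilon$, uniformly in $\nu$. Thus $|\hat\mu-\mu|=o_P(1)$, and consequently $\hat L_\nu-L=o_P(1)$. Together with (9), this proves

**THEOREM 3** *Let A1–A4 hold and let $c=c_\nu$ be bounded. The following statements are equivalent.*

*(i) For every bounded sequence $a=a_\nu\in R^q$, the sequence*
$$\sqrt\nu\,\big[c^T(x(y^\nu)-x(\eta))+a^T(y^\nu-\eta)\big]$$
*is asymptotically normal.*

*(ii) The statistic $\hat L_\nu$ defined by (3) tends to zero in probability.*

*(iii) There are $\varepsilon_\nu\to0$ such that $\liminf P\{\hat L_\nu\le\varepsilon_\nu\}>0$.*

The theorem applies to every subsequence as well. So if (i) fails along every subsequence, then $\hat L_\nu$ is bounded away from zero in probability. Asymptotically, a single solved program separates this situation from (i).

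**Typical parameters.** Let $g(x,y)=\frac12x^TCx+x^TBy$ and $y^\nu\sim N(\eta,\Sigma/\nu)$. The linearization is then exact, with
$$r=-\sqrt\nu\,(AC^{-1}By^\nu+b),\qquad\hat L_\nu=L .$$
Draw $\eta$ from $N(\eta_0,\tau_\nu^2\Sigma)$ and put $\theta=(1+\nu\tau_\nu^2)^{1/2}$. Under the joint law of $\eta$ and $y^\nu$, the vector $r/\theta$ is normal with covariance $\Gamma$. By positive homogeneity, it produces in (8) the solution $z/\theta$, with the same $p$ and $\mu$.

By (25), $P\{|z_i|\le\theta^{1/2}\}\lesssim\theta^{-1/2}$. For large $\theta$, inequality (26) then gives
$$EL^2\lesssim\theta^{-1}+1/\log\theta .$$
Markov's inequality, applied to $E\{L^2|\eta\}$, yields the following consequence.

**COROLLARY** *In this quadratic normal model, let A1–A4 hold and let $c$ be bounded. Let $\eta_0$ be arbitrary and let $\nu\tau_\nu^2\to\infty$. There are sets $\mathcal Y_\nu$, whose $N(\eta_0,\tau_\nu^2\Sigma)$-probabilities tend to one, such that (i) holds for every sequence of true parameters $\eta\in\mathcal Y_\nu$. The dimensions $n,m,q$ may grow arbitrarily fast.*

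## 6. DISCUSSION

The classical route to normality passes through identification of the true active set. The corollary shows that this is unnecessary. In the example of Section 1, with $\eta\sim N(0,I)$ and $n/\sqrt\nu\to\infty$, the number of misclassified constraints is of order $n/\sqrt\nu$. Yet any given linear function of the solution is asymptotically normal for most $\eta$.

Assumption A4 cannot be omitted. Take
$$q=1,\qquad c=n^{-1/2}(1,\dots,1)^T,\qquad g(x,y)=\tfrac12|x|^2-y\,c^Tx,\qquad S=\{x\le0\},$$
with $\eta=0$ and $\sqrt\nu\,y^\nu=Z$. Then A1–A3 hold and $\hat L_\nu\le n^{-1/2}$, but $\sqrt\nu\,c^Tx(y^\nu)=\min(Z,0)$ for every $n$.

Three limitations should be kept in mind.

1. The approximating normal law need not be centered at the true solution. In the example of Section 1, the mean of the normalized sum is $-\sqrt{n/2\pi}$. Confidence intervals therefore require a separate treatment of the bias.
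2. The criterion is sufficient for asymptotic normality of $\sqrt\nu\,c^Tx(y^\nu)$ alone, but we have proved its necessity only for the joint normality in (i).
3. Assumptions A2 and A4 require $m\le\min(n,q)$ and bounded condition numbers. Theorems 1 and 2 also cover box constraints and separable convex penalties, whereas Theorem 3 is proved for linearly independent inequalities only. We have not tried to optimize the powers of $\kappa$.
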